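\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\sr}{\mathbb{R}}
\newcommand{\Ep}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cL}{\mathscr{L}}
\newcommand{\xL}{\underline{x}}
\newcommand{\xU}{\overline{x}}
\newcommand{\xS}{x^{\ast}}
\newcommand{\cc}{\check c}
\newcommand{\ch}{\hat c}

\title{A Short Proof of the Verification Theorem\\
for Cash Management under Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
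We give a short proof of both forms of the verification theorem of Archankul,
Ferrari, Hellmann and Thijssen for singular control of a cash reserve under
$\kappa$-ignorance. The general form follows from one It\^o identity, after
correction of a misprinted sign that matters only for non-constant volatility.
The second form concerns non-degenerate diffusions whose expected present values
under the two extreme priors are affine and increasing. It says that any ordered
solution of seven smooth-pasting equations yields an optimal control band. We
replace the case-by-case computation behind this statement by a comparison of
two zeros of the second derivative. For arithmetic Brownian motion and the
Ornstein--Uhlenbeck process with equal control costs, the It\^o identity also
shows that more ambiguity moves both barriers weakly inwards, provided the
equations are solvable. No Dynkin game is needed.

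\medskip
\noindent\textit{Keywords:} Singular control, Ambiguity, Verification theorem,
Smooth pasting
\end{abstract}

\section{Introduction}\label{sec:intro}

How much cash should a firm hold if its manager does not trust the estimated
drift of its cash flow? Surpluses and shortages are both costly, and so is every
transfer that corrects them. With a known drift, the classical answer is to keep
the reserve inside a band \citep{HT83}. \citet{AFHT}, henceforth AFHT, extend
this answer to a manager who has the maxmin preferences of \citet{GS89} over the
$\kappa$-ignorance priors of \citet{CE02}. Related problems with entropic
penalties are solved by \citet{Cohen19} and \citet{CCY23}.

The main result of AFHT is a verification theorem, which comes in two
forms.\footnote{Numbering refers to the revised version of AFHT, which contains
the Dynkin game.} Their Theorem~1 says that a \emph{convex} solution of the
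free-boundary problem, subject to side conditions, is the minimal cost function.
Their Theorem~2 makes this usable. For a class of affine models it says that one
only has to solve seven equations, in the two barriers, four constants, and the
point $\xS$ between the barriers at which the worst-case drift switches. Most of
the work lies in showing that these equations force convexity. AFHT solve for
the four constants, substitute them into the second derivative, and distinguish
cases according to the signs of $\xS$, of the state, and of one of the
constants.

We prove both forms under fewer hypotheses. For the general form the tool is the
usual one, It\^o's formula as in \citet{HT83}. We apply it once, to write the
cost of any policy under any prior as the candidate value, plus a loss due to
the manager, minus a loss due to nature. Both bounds can be read off, and
neither non-negativity nor transversality has to be assumed. A sign in two of
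the side conditions of AFHT is misprinted and must be corrected when the
volatility is not constant; see Remark~\ref{rem:sign}.

The larger simplification is in the affine form. Suppose that the second
derivative of the candidate is negative on some maximal interval. The marginal
cost then falls across this interval, whereas the marginal holding cost cannot
fall. The differential equation, differentiated at the two end points, shows
that this is impossible. The argument has no cases, computes no constants, and
uses nothing about the fundamental solutions except the equation they solve.

Examining such an equation at zeros of the second derivative is an old device.
It is used by \citet{SLG84} for diffusions whose drift has slope at most the
discount rate; see also \citet{Ma92} on convex smooth-fit solutions without
ambiguity. Apart from AFHT, the work nearest to ours is \citet[Theorem~2]{ADF26},
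on an ergodic jump-diffusion model with constant coefficients. They obtain
convexity by differentiating twice and applying a maximum principle. They then
locate the barriers by one-sided expansions, as we do. Their proof assumes a
$C^2$ holding cost that is strictly convex on the band, and it assumes that the
second derivative of the candidate is positive at the switching points. It
therefore leaves out the two points that are troublesome here, the kink of the
holding cost and $\xS$. By differentiating only once we can pass through both.

Section~\ref{sec:model} sets out the model. Sections~\ref{sec:general}
and~\ref{sec:affine} prove the two forms of the theorem.
Section~\ref{sec:statics} uses the same identity to recover the narrowing of the
band under ambiguity, for constant volatility and equal control costs. As in
AFHT, solvability of the seven equations is a hypothesis.

\section{The Cash-Management Model}\label{sec:model}

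Let $E\subseteq\sr$ be an open interval containing $0$. Let
$\alpha,\sigma\in C^1(E)$ have at most linear growth, with
$\sigma\geq0$.\footnote{This sign convention is implicit in the worst-case
generator of AFHT. For signed $\sigma$, Theorem~\ref{th:general} holds with
$\kappa|\sigma|$ in place of $\kappa\sigma$; in its proof, multiply the
worst-case generator by the sign of $\sigma$.} Let $B$ be a Brownian motion on
$(\Omega,\cF,\Pp)$ with augmented filtration $(\cF_t)_{t\geq0}$. A \emph{policy}
is a pair $(L,U)$ of adapted, right-continuous, non-decreasing processes with
$L_{0-}=U_{0-}=0$. Given $x\in E$, it is \emph{feasible}, written $(L,U)\in\cD$,
if
\[
\rd X_t=\alpha(X_t)\rd t+\sigma(X_t)\rd B_t+\rd L_t-\rd U_t,\qquad X_{0-}=x,
\]
has a unique strong solution in $E$ and $\sup_t|X_t|$ is a.s.\ bounded by a
constant. The uncontrolled process $X^0$ is assumed not to reach the end points
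of $E$.

For $\xL<\xU$ in $E$, the \emph{control band policy} moves $x$ to the nearest
point of $[\xL,\xU]$ at time $0$. Afterwards it is continuous and keeps $X$ in
$[\xL,\xU]$, with $L$ increasing only when $X=\xL$ and $U$ only when $X=\xU$.
It exists and is feasible, because an SDE with Lipschitz coefficients on a
compact interval has a unique strong reflected solution \citep{Tanaka79}.

A bounded, progressively measurable process $\theta$ defines on each $\cF_T$ a
measure $\Pp^\theta$, equivalent to $\Pp$, with density
$\exp(-\int_0^T\theta_t\rd B_t-\frac12\int_0^T\theta_t^2\rd t)$. By Girsanov's
theorem $B^\theta_t\triangleq B_t+\int_0^t\theta_s\rd s$ is a
$\Pp^\theta$-Brownian motion, and
\[
\rd X_t=\big(\alpha(X_t)-\theta_t\sigma(X_t)\big)\rd t
+\sigma(X_t)\rd B^\theta_t+\rd L_t-\rd U_t.
\]
Fix $\kappa\geq0$, and let $\Theta$ be the set of such \emph{density generators}
with $|\theta_t|\leq\kappa$. The two extreme drifts are
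\[
\mu_\pm\triangleq\alpha\pm\kappa\sigma.
\]

The holding cost is $c(x)=\ch\max(x,0)+\cc\max(-x,0)$, the unit costs of $L$ and
$U$ are $\ell$ and $u$, and the discount rate is $\rho$. All five constants are
positive. The expected cost and the \emph{minimal cost function} are
\begin{align*}
J(x;L,U,\theta)&\triangleq\lim_{T\to\infty}\Ep^\theta_x\bigg[\int_{[0,T]}
e^{-\rho t}\big(c(X_t)\rd t+\ell\,\rd L_t+u\,\rd U_t\big)\bigg],\\
V(x)&\triangleq\inf_{(L,U)\in\cD}\ \sup_{\theta\in\Theta}J(x;L,U,\theta).
\end{align*}

\section{The General Verification Theorem}\label{sec:general}

Write $\cL\varphi\triangleq\frac12\sigma^2\varphi''+\alpha\varphi'-\rho\varphi$.

\begin{theorem}\label{th:general}
Let $\xL<0<\xU$ be points of $E$, and let $\varphi$ be a convex $C^2$-function
on $(\xL,\xU)$ such that
\begin{enumerate}
\item $\cL\varphi+\kappa\sigma|\varphi'|+c=0$ on $(\xL,\xU)$,
\item $\varphi'(\xL+)=-\ell$ and $\varphi'(\xU-)=u$,
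\item $\varphi''(\xL+)=\varphi''(\xU-)=0$,
\item $\cc(\xL-x)\geq\ell\big[\rho(\xL-x)-\big(\mu_-(\xL)-\mu_-(x)\big)\big]$
for all $x<\xL$ in $E$, and
\item $\ch(x-\xU)\geq u\big[\rho(x-\xU)-\big(\mu_+(x)-\mu_+(\xU)\big)\big]$
for all $x>\xU$ in $E$.
\end{enumerate}
Then the control band policy for $(\xL,\xU)$ is optimal, and $V=W$, where
\begin{equation}\label{eq:W}
W(x)\triangleq
\begin{cases}
\varphi(\xL+)+\ell(\xL-x)&\text{if $x\leq\xL$,}\\
\varphi(x)&\text{if $\xL<x<\xU$,}\\
\varphi(\xU-)+u(x-\xU)&\text{if $x\geq\xU$.}
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:sign}
This is Theorem~1 of AFHT without their non-negativity and transversality
hypotheses. As printed, their Conditions~4 and~5 have $\mu_-$ and $\mu_+$
interchanged. The computation in Step~2 of their proof uses the version above,
and the two versions agree when $\sigma$ is constant, as it is in all their
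examples. The correction cannot be avoided: Appendix~\ref{app:sign} gives a
counterexample to the printed version.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:general}]
\textbf{1.} Conditions~2 and~3 give $W\in C^2(E)$, and convexity gives
$-\ell\leq W'\leq u$. Put
\[
H\triangleq\cL W+\kappa\sigma|W'|+c.
\]
By Condition~1, $H=0$ on $[\xL,\xU]$. Moreover,
\begin{equation}\label{eq:H}
H=c-\ell\mu_--\rho W\quad\text{for $x\leq\xL$},\qquad
H=c+u\mu_+-\rho W\quad\text{for $x\geq\xU$}.
\end{equation}
So Conditions~4 and~5 say precisely that $H(x)\geq H(\xL)$ for $x<\xL$ and
$H(x)\geq H(\xU)$ for $x>\xU$. Hence $H\geq0$ on $E$.

\medskip\noindent\textbf{2.} Take any $(L,U)\in\cD$ and any bounded generator
$\theta$. Let $p_t\in[-\ell,u]$ be the slope of the chord of $W$ between
$X_{t-}$ and $X_t$, with $p_t=W'(X_t)$ when these points coincide. Define
\begin{align*}
\rd K_t&\triangleq H(X_t)\rd t+(\ell+p_t)\rd L_t+(u-p_t)\rd U_t,\\
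G_t&\triangleq\sigma(X_t)\big(\kappa|W'(X_t)|+\theta_tW'(X_t)\big).
\end{align*}
The jump of $W(X)$ at time $t$ is $p_t(\Delta L_t-\Delta U_t)$, so It\^o's
formula reads
\begin{multline*}
e^{-\rho T}W(X_T)+\int_{[0,T]}e^{-\rho t}
\big(c(X_t)\rd t+\ell\,\rd L_t+u\,\rd U_t\big)\\
=W(x)+\int_{[0,T]}e^{-\rho t}(\rd K_t-G_t\rd t)
+\int_0^Te^{-\rho t}(\sigma W')(X_t)\rd B^\theta_t.
\end{multline*}
Since $X$ is bounded, so are $W(X)$, $(\sigma W')(X)$, $H(X)$ and $G$. The
stochastic integral therefore has $\Pp^\theta$-mean zero, and the first term
tends to zero uniformly. Thus, in $(-\infty,\infty]$,
\begin{equation}\label{eq:identity}
J(x;L,U,\theta)=W(x)+\lim_{T\to\infty}
\Ep^\theta_x\bigg[\int_{[0,T]}e^{-\rho t}(\rd K_t-G_t\rd t)\bigg].
\end{equation}

\medskip\noindent\textbf{3.} For every policy $\rd K\geq0$, and the generator
$\theta_t=-\kappa\operatorname{sgn}W'(X_t)$ makes $G=0$. Hence $V\geq W$. For
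the band policy $\rd K=0$, because $H(X)=0$, $p=-\ell$ when $L$ increases, and
$p=u$ when $U$ increases. As $G\geq0$ for every $\theta\in\Theta$, its
worst-case cost is at most $W$.
\end{proof}

\section{The Case of Affine Perpetual Costs}\label{sec:affine}

Let $\Ep^\pm_x$ denote expectation under the constant generator
$\theta=\mp\kappa$, for which the drift is $\mu_\pm$, and write
$\cL_\pm\varphi\triangleq\frac12\sigma^2\varphi''+\mu_\pm\varphi'-\rho\varphi$.
Our index $\pm$ corresponds to the index $\pm\kappa$ in the seven equations and
the examples of AFHT.

\begin{assumption}\label{ass:affine}
The diffusion is non-degenerate, $\sigma>0$, and there are constants $a_\pm>0$
and $b_\pm$ such that, with absolute convergence,
\[
f_\pm(x)\triangleq\int_0^\infty e^{-\rho t}\,\Ep^\pm_x[X^0_t]\,\rd t
=a_\pm x+b_\pm,\qquad x\in E.
\]
\end{assumption}

Non-degeneracy is implicit in AFHT's use of fundamental solutions. They also
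require these solutions to be convex, and they require $\ell\leq\cc a_-$ and
$u\leq\ch a_+$. Of these further requirements we keep only the consequence
$a_\pm>0$.

To set up the equations we recall the standard resolvent property of a
non-degenerate one-dimensional diffusion (\citealp[Chapter~II]{BS02};
\citealp{JZ07}). If $h$ is continuous and
$\int_0^\infty e^{-\rho t}\Ep^\pm_x|h(X^0_t)|\rd t<\infty$ for all $x$, then
$F(x)=\int_0^\infty e^{-\rho t}\Ep^\pm_x[h(X^0_t)]\rd t$ is $C^2$ and solves
$\cL_\pm F+h=0$. For $h(x)=x$ this reads
$a_\pm\mu_\pm(x)-\rho(a_\pm x+b_\pm)+x=0$. Hence
\begin{equation}\label{eq:r}
r_\pm\triangleq\rho-\mu_\pm'=1/a_\pm\quad\text{are positive constants.}
\end{equation}
For $h=c$ the function $F$ is the perpetual holding cost, denoted by $R_\pm$.
Let $\hat\varphi_\pm$ and $\check\varphi_\pm$ be the increasing and decreasing
fundamental solutions of $\cL_\pm\varphi=0$. For any constants $A_\pm$ and
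$C_\pm$, the $C^2$-functions
$\varphi_\pm\triangleq R_\pm+A_\pm\hat\varphi_\pm+C_\pm\check\varphi_\pm$
satisfy
\begin{equation}\label{eq:ode}
\tfrac12\sigma^2\varphi_\pm''=\rho\varphi_\pm-\mu_\pm\varphi_\pm'-c.
\end{equation}
The seven equations of AFHT, in the unknowns $A_\pm,C_\pm,\xL,\xS,\xU$, are
\begin{equation}\label{eq:system}
\begin{gathered}
\varphi_-'(\xL)=-\ell,\qquad\varphi_+'(\xU)=u,\qquad
\varphi_-''(\xL)=\varphi_+''(\xU)=0,\\
\varphi_-'(\xS)=\varphi_+'(\xS)=0,\qquad\varphi_-''(\xS)=\varphi_+''(\xS).
\end{gathered}
\end{equation}
We call a solution \emph{ordered} if $\xL<\xS<\xU$. The next result contains
Theorem~2 of AFHT.

\begin{theorem}\label{th:affine}
Let Assumption~\ref{ass:affine} hold, and let \eqref{eq:system} have an ordered
solution. Put $\varphi=\varphi_-$ on $[\xL,\xS)$ and $\varphi=\varphi_+$ on
$[\xS,\xU]$. Then $\varphi$ is convex, $\xL<0<\xU$, the control band policy for
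$(\xL,\xU)$ is optimal, and $V$ is given by \eqref{eq:W}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:affine}]
\textbf{1.} At $\xS$ the first derivatives of $\varphi_\pm$ vanish and the second
derivatives agree, so the values agree by \eqref{eq:ode}. Thus
$\varphi\in C^2[\xL,\xU]$. Put
\[
q\triangleq\tfrac12\sigma^2\varphi'',\qquad g\triangleq r_\pm\varphi',
\]
where the index is $-$ to the left of $\xS$ and $+$ to the right. The function
$g$ is continuous, because $\varphi'(\xS)=0$. Differentiating \eqref{eq:ode} and
using \eqref{eq:r} gives, for left and right derivatives alike,
\begin{equation}\label{eq:q}
q'=g-c'-\mu_\pm\varphi''.
\end{equation}

\medskip\noindent\textbf{2.} Suppose that $\varphi''<0$ somewhere. Since
$\varphi''$ vanishes at $\xL$ and $\xU$, there are $y<z$ with
$\varphi''(y)=\varphi''(z)=0$ and $\varphi''<0$ on $(y,z)$. Then
$q'(y+)\leq0\leq q'(z-)$, so \eqref{eq:q} and the convexity of $c$ give
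\[
g(y)\leq c'(y+)\leq c'(z-)\leq g(z).
\]
But $g$ is continuous and $g'=r_\pm\varphi''<0$ on $(y,z)\setminus\{\xS\}$, so
$g(y)>g(z)$. This contradiction shows that $\varphi$ is convex.

\medskip\noindent\textbf{3.} Now $\varphi'\leq0$ to the left of $\xS$ and
$\varphi'\geq0$ to the right, so \eqref{eq:ode} is Condition~1 of
Theorem~\ref{th:general}. Conditions~2 and~3 are part of \eqref{eq:system}.
Finally, $q$ is non-negative and vanishes at both barriers, so
$q'(\xL+)\geq0\geq q'(\xU-)$. By \eqref{eq:q},
\[
c'(\xL+)\leq-r_-\ell<0<r_+u\leq c'(\xU-).
\]
Therefore $\xL<0<\xU$, $\cc\geq r_-\ell$ and $\ch\geq r_+u$. By \eqref{eq:r}, the
last two inequalities are Conditions~4 and~5, and Theorem~\ref{th:general}
applies.
\end{proof}

\begin{remark}
Step~3 shows that the inequalities $\ell\leq\cc a_-$ and $u\leq\ch a_+$ assumed by
AFHT are, under Assumption~\ref{ass:affine}, necessary for an ordered solution
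to exist. Step~2 uses no property of $c$ other than convexity.
\end{remark}

\section{Comparative Statics with Constant Volatility}\label{sec:statics}

Let $E=\sr$, let $\sigma>0$ be constant, and let $\alpha(x)=\alpha_0-\beta x$
with $\beta\geq0$. This covers arithmetic Brownian motion ($\beta=0$) and the
Ornstein--Uhlenbeck process. Assumption~\ref{ass:affine} holds for every
$\kappa$, with $r_\pm=r\triangleq\rho+\beta$.

A barrier can be located by comparing cost functions outside the band. This idea
is taken from \citet{Matomaki12}, and AFHT apply it to changes in $\sigma$. For
changes in $\kappa$ they turn to a Dynkin game. The upper bound in
\eqref{eq:bound} below makes the simpler idea work for $\kappa$ too.

\begin{proposition}[Comparative statics of ambiguity]\label{prop:kappa}
In the setting of this section, let $0\leq\kappa_0<\kappa_1$, and suppose that
\eqref{eq:system} has an ordered solution for each $\kappa_i$. Denote the
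barriers by $\xL_i,\xU_i$ and the minimal cost function by $V_i$. Then
\begin{equation}\label{eq:bound}
0\leq V_1-V_0\leq(\kappa_1-\kappa_0)\,\sigma\max(\ell,u)/\rho.
\end{equation}
If $u\geq\ell$, then $\xU_1\leq\xU_0$. If $\ell\geq u$, then $\xL_1\geq\xL_0$. In
particular, $[\xL_1,\xU_1]\subseteq[\xL_0,\xU_0]$ when $\ell=u$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
\textbf{1.} The set $\Theta$ grows with $\kappa$, so $V_1\geq V_0$. Now apply
\eqref{eq:identity} with $\kappa=\kappa_0$, the band policy for $\kappa_0$, and
any generator with $|\theta_t|\leq\kappa_1$. Here $\rd K=0$ and
$-G\leq(\kappa_1-\kappa_0)\sigma\max(\ell,u)$, which gives the upper bound.

\medskip\noindent\textbf{2.} The inequality $\ch\geq ru$ found above is strict.
Suppose otherwise, take either ordered solution, and put $m=\max(0,\xS)$. By
\eqref{eq:q}, $w=\varphi'-u$ solves $\frac12\sigma^2w''+\mu_+w'-rw=0$ on
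$[m,\xU]$ with $w(\xU)=w'(\xU)=0$, so it vanishes there. Since $w(\xS)=-u$, we
must have $m=0$. Then $q(0)=0$ and $q'(0-)=ru+\cc>0$, contradicting $q\geq0$. The
same argument from the lower barrier gives $\cc>r\ell$.

\medskip\noindent\textbf{3.} Let $H_i$ be the function $H$ for $\kappa_i$. By
\eqref{eq:H}, $H_i(x)=(\ch-ru)(x-\xU_i)$ for $x\geq\xU_i$, and
$H_i(x)=(\cc-r\ell)(\xL_i-x)$ for $x\leq\xL_i$. Computing $H_1-H_0$ from these
formulas and also directly from \eqref{eq:H}, we get
\begin{align*}
(\ch-ru)(\xU_0-\xU_1)&=(\kappa_1-\kappa_0)\sigma u-\rho(V_1-V_0)(x)
&&\text{for $x\geq\max(\xU_0,\xU_1)$,}\\
(\cc-r\ell)(\xL_1-\xL_0)&=(\kappa_1-\kappa_0)\sigma\ell-\rho(V_1-V_0)(x)
&&\text{for $x\leq\min(\xL_0,\xL_1)$.}
\end{align*}
By \eqref{eq:bound}, the first right-hand side is non-negative if $u\geq\ell$, and
the second if $\ell\geq u$.
\end{proof}

The case $\beta=0$, $\ell=u$ contains Propositions~2, 7 and~8 of AFHT, which treat
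symmetric parameters, non-zero drift and unequal holding costs in turn. In
managerial terms, more ambiguity never moves the barrier of the more expensive
control outwards in this setting. Step~1 also bounds the price of
underestimating ambiguity: the band for $\kappa_0$, used when the level is
$\kappa_1$, has a worst-case cost within
$(\kappa_1-\kappa_0)\sigma\max(\ell,u)/\rho$ of the minimum.

\section{Conclusion}

The verification theorem of AFHT rests on two identities. The stochastic
identity \eqref{eq:identity} separates the losses of the manager from those of
nature. In the affine case, the differential identity \eqref{eq:q} supplies
convexity, the signs of the barriers, and the inequalities outside the band. The
switch of the worst-case prior causes no difficulty, because it occurs where the
marginal cost is zero. We have not addressed the solvability of
\eqref{eq:system}, nor reproved the Dynkin-game representation of $V'$ or the
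other comparative statics in AFHT.

\appendix
\section{The Sign in Conditions 4 and 5}\label{app:sign}

This appendix is not used in the proofs above. It shows that
Theorem~\ref{th:general} fails if $\mu_-$ and $\mu_+$ are interchanged, even
under the additional hypotheses of AFHT.

Take $E=\sr$, $\alpha=0$, $\rho=1$, $\kappa=\frac12$, $\ell=u=2$, $\cc=\ch=5$ and
$\xU=-\xL=\ln2$. Let $\sigma$ be smooth and non-increasing, equal to $1$ on
$(-\infty,\xU]$ and to $\frac12$ on $[\xU+\frac1{20},\infty)$. Put
\[
\varphi(x)=\tfrac52+5|x|-e^{|x|}+2e^{-2|x|}.
\]
On $[0,\xU]$ we have $\varphi'=5-e^x-4e^{-2x}$, which vanishes at $0$, and
$\varphi''=8e^{-2x}-e^x\geq0$. So $\varphi$ is positive, convex and $C^2$ on the
band, and substitution gives Conditions~1--3. The interchanged Conditions~4
and~5 reduce to $5\geq2$ and to $5(x-\xU)\geq2(x-\xU)+\sigma(x)-1$ for $x>\xU$,
and both hold. Transversality, $e^{-\rho T}\Ep^\theta_x[W(X_T)]\to0$, holds
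because feasible processes are bounded.

Identity \eqref{eq:identity} does not use Conditions~4 and~5, so the band policy
still has worst-case cost $W$. However,
\[
H(x)=3(x-\xU)+\sigma(x)-1\leq-\tfrac1{20}\qquad
\text{on }I\triangleq\big(\xU+\tfrac1{20},\,\xU+\tfrac3{20}\big).
\]
We improve on the band policy by waiting where $H<0$, as in the proof of
\citet[Theorem~3.3]{Saarinen26}. Start at the midpoint $x$ of $I$, do nothing
until the exit time $\tau$ from $I$, and then follow the band policy. Then
$\rd K_t=H(X_t)1_{\{t<\tau\}}\rd t$, so for every $\theta\in\Theta$,
\[
J(x;L,U,\theta)\leq W(x)-\tfrac1{20}\,
\Ep^\theta_x\big[1-e^{-(\tau\wedge1)}\big].
\]
Up to time $\tau$ we have $|X_t-x|\leq\frac12|B^\theta_t|+\frac t4$. Hence $\tau$
is at least the first time at which this bound reaches $\frac1{20}$. That time
is positive, and the $\Pp^\theta$-law of its minimum with $1$ does not depend on
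$\theta$. Therefore $V(x)<W(x)$, and the band policy is not optimal.

\end{document}
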